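# Causal Record Linkage across Many Files: Sharp Thresholds for Estimating Effects without Recovering Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confounders, treatment and outcome are often held in different files that share only partially identifying variables. We determine how much identifying information causal inference then requires. For any number of files and any known law of the linking variables, which may depend on the causal variables, we give an explicit distance between populations, an estimator that is accurate in this distance, and a matching converse. The converse holds whenever coverage is incomplete, and also for complete files with uniformly distributed keys. This determines, up to constants, the shortest honest confidence interval for causal effects among finitely valued variables.

For keys, the answer is a condition on the partitions of the files. Linking $n$ individuals requires $(b-1)\log n$ units of shared information across every partition into $b$ groups. The average treatment effect is estimable if and only if the shared information exceeds $(b-2)\log n$ by a diverging amount. With three files and one key taking $K\le n$ values, the optimal error is of order $\min(1,\sqrt n/K)$. The effect can thus be estimated when almost every declared link is false, but enlarging the population eventually destroys this possibility. Below the threshold, the overlap-weighted effect is the only propensity-weighted average effect that remains estimable.

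## 1 Introduction

Record linkage allows a study to take its treatment from one source, its confounders from a second and its outcome from a third. Without unique identifiers, the analyst must decide whether the linking variables can support a causal conclusion. Robach et al. [2026] study this decision for two files. They show that false links attenuate the estimated effect and that strict linkage selects atypical individuals. They identify the effect when the false discovery proportion (FDP) vanishes, advise caution or abandonment when it is not controlled, and leave uncertainty quantification open.

In this paper, we ask when inference has to be abandoned whatever method is used, and what precision is available otherwise. We allow any number of files and any pattern of shared linking variables. Following Robach et al., we also allow these variables to be causally relevant.

For two files, it is known that links need not be resolved. Lahiri and Larsen [2005] use match probabilities in regression. Ferman and Finamor [2026] estimate experimental effects by summing over candidate outcomes, with asymptotics for candidate sets of bounded size. For the broken sample problem, Bai and Hsing [2005] and Jiao et al. [2025] determine when dependence between two unpaired files can be detected. Limits on recovering the links themselves are given by Johndrow et al. [2018] and Shirani et al. [2019].

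For three or more files, there are methods for linkage [Sadinle and Fienberg, 2013] and for linear regression [Kim and Chambers, 2012]. Slawski [2025] names the three-file causal problem as a case outside his analysis. We know of no earlier characterisation of what can be estimated in that case. The closest analogue is the loss of information in coarsely observed compound Poisson processes [Duval, 2014], which resembles our setting when all files share a single key.

A heuristic calculation shows why a third file matters. Suppose that $n$ individuals fall into $K$ cells. In each cell, multiply one centred total from each of $r\in\{2,3\}$ files, then sum over cells. The mean is $n$ times a joint central moment, and the variance is about $K(n/K)^r$. The signal dominates when $K\to\infty$ for two files, but only when $K\gg\sqrt n$ for three. We prove that no method does better, and we find the corresponding law for general linking variables.

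We formalise the task in Section 2 and decompose the information in the files in Section 3. Section 4 derives the thresholds and identifies what remains estimable below them. Section 5 constructs the estimator and its confidence intervals, and Section 6 draws practical consequences. Proofs are in the Appendix. They use standard Poisson calculus [Last and Penrose, 2017], Wick products [Avram and Taqqu, 1987] and the modulus of continuity of Donoho and Liu [1991].

## 2 Causal Record Linkage across Several Files

Let $F=\{1,\dots,r\}$ index the files, with $r\ge2$. Each individual has a *profile* $W$ in a set $\mathcal W$ of size $k$. In the causal problem, $W=(\boldsymbol X,T,Y)$ gathers confounders, treatment and outcome. The law $\theta$ of $W$ is unknown. The individual's record $R_f$ in file $f$ takes finitely many values, and we write $R_f=\varnothing$ if the individual is absent from that file.

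**Assumption 1.** The population size is Poisson with known mean $n$. Individuals are independent, and given $W=w$ the records $R=(R_f)_{f\in F}$ have a known law $\mu_w$.

We observe each file as an unordered collection, that is, the number $\xi_f(a)$ of its records with value $a$. The laws $\mu_w$ are arbitrary. Linking variables, registration errors and coverage may all depend on the profile, and may be dependent across files.

### 2.1 True and candidate tuples

For a nonempty $B\subseteq F$, a *$B$-tuple* consists of one record from each file in $B$. It is *true* if these records belong to one individual. For $\delta\in\mathbb R^{\mathcal W}$ and record values $a=(a_f)_{f\in B}$, none equal to $\varnothing$, define
$$
\kappa^\delta_B(a)=n\sum_w\delta_w\,\mu_w(R_B=a),\qquad 
\Lambda_B(a)=\sum_{\Pi\vdash B}\ \prod_{A\in\Pi}\bar\kappa_A(a_A).
$$
Here $\Pi\vdash B$ ranges over the partitions of $B$, and $\bar\kappa$ is $\kappa^\delta$ at $\delta=(1,\dots,1)$. We discard record values that are impossible under every profile, so that $\Lambda_B>0$.

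The expected number of true tuples with value $a$ is $\kappa_B^\theta(a)$. An arbitrary tuple partitions $B$ according to which of its records belong to the same individual. Thus $\Lambda_B(a)$ bounds the expected number of all tuples with value $a$.

### 2.2 Coverage and linking variables

Our estimator needs only Assumption 1. For the converse we consider two situations. In the first, every file may miss individuals.

**Assumption 2.** For some $\eta>0$ and all $w,B,a$,
$$\mu_w(R_B=a,\ R_f=\varnothing\text{ for all }f\notin B)\ge\eta\,\mu_w(R_B=a).$$

This holds when records are included independently with probabilities bounded away from one, whatever the linking variables. To describe the second situation, we first separate the linking variables from the profile.

**Assumption 3.** Each causal variable is stored in exactly one file, so $W=(W_f)_{f\in F}$ ranges over a product set. A file may store no causal variable. A record is $R_f=(Z_f,W_f)$, with $Z_f=\varnothing$ denoting absence, and $Z=(Z_f)_{f\in F}$ is independent of $W$.

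**Assumption 4.** Assumption 3 holds, every individual appears in every file, and $Z$ is uniform on a set $\mathcal Z$. Any point of $\mathcal Z$ can be mapped to any other by relabelling the values of each $Z_f$ in a way that preserves $\mathcal Z$.

The main example consists of independent uniform keys, each recorded in an arbitrary subset of the files. Complete files need a separate argument because links can also be found by elimination.

### 2.3 Estimand

Let $T$ and $Y$ be binary, and let $\boldsymbol X$ have at least one component, each with at least two values. Under consistency, positivity and conditional exchangeability, the average treatment effect (ATE) is
$$\tau(\theta)=\mathbb E\big[\mathbb E(Y\mid T=1,\boldsymbol X)-\mathbb E(Y\mid T=0,\boldsymbol X)\big].$$
We write $\pi(\boldsymbol X)$ for the propensity score. We work on $\Theta_\epsilon=\{\theta:\min_w\theta_w\ge\epsilon\}$, where $0<\epsilon\le1/(4k)$.

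Fix $\alpha\in(0,1/2)$. For any bounded estimand $\psi$ and any model $\Theta\subseteq\Theta_\epsilon$, for instance one given by a causal diagram, put
$$e(\psi,\Theta)=\inf\Big\{s:\ \text{some }\widehat\psi\text{ satisfies }\sup_{\theta\in\Theta}\mathbb P_\theta\big(|\widehat\psi-\psi(\theta)|>s\big)\le\alpha\Big\}.$$
This is the half-length of the shortest honest confidence interval of fixed length.

Constants $c,C$, and those implicit in $\asymp$, depend only on $r,k,\epsilon,\eta,\alpha$. They do not otherwise depend on $\mu_w$, and never on $n$ or the number of record values.

## 3 Information decomposition

Each subset of files contributes a comparison between its true tuples and all its tuples. We add these contributions to form a seminorm, which we call the *information norm*:
$$
\|\delta\|^2=\sum_{\emptyset\ne B\subseteq F}\ \sum_a\frac{\kappa_B^\delta(a)^2}{\Lambda_B(a)}.\tag{1}
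$$
It involves no sum over matchings of the files. Let
$$\omega(s)=\sup\{|\psi(\theta)-\psi(\theta')|:\ \theta,\theta'\in\Theta,\ \|\theta-\theta'\|\le s\}.$$

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) The estimator $\widehat\theta$ of Section 5 satisfies $\mathbb P_\theta(\|\widehat\theta-\theta\|>C)\le\alpha$ for every $\theta$.*

*(ii) Under Assumption 2 or Assumption 4, the laws of the files satisfy*
$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le C\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta_\epsilon .$$

*(iii) Under either of these assumptions, for every $\psi$ and every $\Theta\subseteq\Theta_\epsilon$,*
$$\tfrac12\,\omega(c)\le e(\psi,\Theta)\le\tfrac12\,\omega(C).$$
*If $\Theta$ is convex, then $e(\psi,\Theta)\asymp\omega(1)$.*

Under Assumption 3 the norm simplifies. Put $m_B(z)=n\,\mathbb P(Z_B=z)$, and define the *effective sample size*
$$
n_B=\sum_z\frac{m_B(z)^2}{\sum_{\Pi\vdash B}\prod_{A\in\Pi}m_A(z_A)},\tag{2}
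$$
where $z$ has no absent coordinate. Let $\delta_B$ be the marginal table of $\delta$ on the variables stored in $B$, and let $|\cdot|$ be the Euclidean norm. We have $\kappa^\delta_B(z,w_B)=m_B(z)\delta_B(w_B)$ and $m_A\le\bar\kappa_A\le k\,m_A$. Hence
$$
\|\delta\|^2\asymp\sum_Bn_B\,|\delta_B|^2.\tag{3}
$$
The files therefore give the same precision as a collection of perfectly linked samples, one of size $n_B$ for each subset $B$.

**Remark 1.** Part (ii) can fail without Assumptions 2 and 4. Take two complete files holding only a key, uniform on $n$ values, and two profiles. The keys agree, except that an individual with profile 1 receives independent keys with probability $n^{-2/3}$. Then $\|\theta-\theta'\|\le n^{-1/6}$. Yet with probability tending to one, $\frac12\sum_a|\xi_1(a)-\xi_2(a)|$ counts the discordant individuals, so dividing it by $n^{1/3}$ estimates $\theta_1$ consistently.

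## 4 Implications for effect identifiability

### 4.1 The average treatment effect

Let $B_0$ be the set of files that store a causal variable. Other files can still connect these through their linking variables, so we set
$$n_*=\max_{B\supseteq B_0}n_B .$$

**Theorem 2.** *Under Assumptions 1 and 3, and either Assumption 2 or Assumption 4,*
$$e(\tau,\Theta_\epsilon)\asymp\min\big(1,\ n_*^{-1/2}\big).$$
*In particular, the ATE is uniformly consistently estimable if and only if $n_*\to\infty$.*

**Remark 2.** Suppose a further confounder, such as region, is stored in every file, and Assumption 3 holds only within its strata. The norm (1) then splits over strata. Under Assumption 2, the proof of Theorem 2 applies within each stratum and gives the same rate, with $n_*$ replaced by its minimum over strata. The least linkable stratum determines the precision, however distinctive the other profiles are.

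### 4.2 Linking versus estimating

Consider the following *key design*. The causal variables are allocated to files as in Assumption 3. Each individual has mutually independent uniform keys, independent of the profile. Key $l$ takes $K_l$ values and is recorded in a set $F_l$ of files.

We allow registration errors. Independently across records, a record may be dropped, or some of its keys may be replaced by fresh uniform values. The probabilities of these errors are known and may depend on the causal variables in that record. Each record is intact with probability at least $\eta$.

For a partition $\Pi$, let $c_l(\Pi)$ be the number of its blocks that meet $F_l$. The information shared across $\Pi$ is
$$I(\Pi)=\sum_l\big(c_l(\Pi)-1\big)_+\log K_l .$$
For complete error-free files, (2) becomes
$$
n_B=\Big(\sum_{\Pi\vdash B}n^{|\Pi|-2}e^{-I(\Pi)}\Big)^{-1}.\tag{4}
$$

**Theorem 3.** *In the key design, define $n_B$ by (4).*

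*(i) With or without registration errors, $e(\tau,\Theta_\epsilon)\asymp\min(1,n_*^{-1/2})$. The ATE is uniformly consistently estimable if and only if*
$$
\max_{B\supseteq B_0}\ \min_{\Pi\vdash B}\ \big\{I(\Pi)-(|\Pi|-2)\log n\big\}\longrightarrow\infty.\tag{5}
$$

*(ii) Let $\mathcal S$ be any set of $F$-tuples chosen from the keys of complete error-free files, and let $\mathrm{TP}$ count its true tuples. Then*
$$(\mathbb E\,\mathrm{TP})^2\le C\,n_F\,\mathbb E|\mathcal S|,$$
*and linking on exact agreement gives equality with $C=1$. If $n\to\infty$ and $n_F\le n^{1-\gamma}$ for a fixed $\gamma>0$, then $\mathbb E[\mathrm{TP}/\max(1,|\mathcal S|)]\to0$.*

By part (ii), sensitivity $\mathbb E\,\mathrm{TP}/n$ and precision $\mathbb E\,\mathrm{TP}/\mathbb E|\mathcal S|$ can both stay away from zero if and only if
$$
I(\Pi)\ge(|\Pi|-1)\log n-O(1)\qquad\text{for every }\Pi\vdash F.\tag{6}
$$
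The ratio $I(\Pi)/(|\Pi|-1)$ is familiar from secret key agreement [Csiszár and Narayan, 2004]. Comparing (5) with (6), causal inference saves one term $\log n$ across every partition. Table 1 gives examples.

| Design | Order of $n_*$ | Linking requires | The ATE requires |
|---|---|---|---|
| Two files, one key | $K$ | $K\gtrsim n$ | $K\gg1$ |
| Three files, one common key | $K^2/n$ | $K\gtrsim n$ | $K\gg n^{1/2}$ |
| $r$ files, one common key | $K^{r-1}/n^{r-2}$ | $K\gtrsim n$ | $K\gg n^{(r-2)/(r-1)}$ |
| Three files, one key per pair | $\min(n,K^3/n)$ | $K\gtrsim n^{2/3}$ | $K\gg n^{1/3}$ |
| Two files with different keys, and a third holding only both keys | $1+K^2/n$ | $K\gtrsim n$ | $K\gg n^{1/2}$ |

*Table 1: Thresholds when each key takes $K\le n$ values. Each condition is necessary and sufficient.*

With three files and a common key taking $K=n^{3/4}$ values, the expected precision of every linkage method tends to zero, however strict its cutoff. The ATE is nonetheless estimable with error $n^{-1/4}$.

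Population size also plays a different role. For two files, $n_*=(1/n+1/K)^{-1}$ increases with $n$. For three files, $n_*=(1/n+3/K+n/K^2)^{-1}$ peaks at $n=K$ and then decreases to zero.

### 4.3 Below the threshold

When $n_*\to0$, tables involving fewer files may still be estimable. For a positive continuous function $h$ on $(0,1)$, let $\tau_h$ be the average of the conditional effects with weights proportional to $h(\pi(\boldsymbol X))$. The choices $h(p)=1$, $p$ and $p(1-p)$ give the ATE, the effect on the treated, and the overlap-weighted effect [Li et al., 2018].

**Theorem 4.** *Under the assumptions of Theorem 2, suppose each $n_B$ tends to $0$ or to $\infty$.*

*(i) For every fixed compact $\Theta\subseteq\Theta_\epsilon$ and continuous $\psi$,*
$$e(\psi,\Theta)\to\tfrac12\sup\big\{|\psi(\theta)-\psi(\theta')|:\ \theta,\theta'\in\Theta,\ \theta_B=\theta'_B\text{ whenever }n_B\to\infty\big\}.$$

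*(ii) Let there be three files, storing $\boldsymbol X$, $T$ and $Y$ respectively. Suppose $n_F\to0$ and all other $n_B\to\infty$. Then $\tau_h$ is uniformly consistently estimable on every $\Theta_\epsilon$ if and only if $h(p)$ is proportional to $p(1-p)$.*

Part (ii) applies to one common key with $1\ll K\ll\sqrt n$. In this range even the sign of the ATE can be lost. Appendix A.5 gives two populations with effects of about $+0.14$ and $-0.14$ whose files are asymptotically indistinguishable.

## 5 Estimation

Equip arrays indexed by the values of $B$-tuples with the norm $|x|_B^2=\sum_ax(a)^2/\Lambda_B(a)$. Let $\mathrm{Proj}_B$ be the orthogonal projection onto $\mathcal V_B=\{\kappa_B^\delta:\delta\in\mathbb R^{\mathcal W}\}$. This is a weighted least squares fit with at most $k$ coefficients.

For single files, set $\widehat\kappa_f=\mathrm{Proj}_f\,\xi_f$ and $y_f=\xi_f-\widehat\kappa_f$. Then, in increasing order of $|B|\ge2$, set
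$$
\widehat\kappa_B=\mathrm{Proj}_B\sum_{\Pi\vdash B,\ |\Pi|\ge2}\ \bigotimes_{A\in\Pi}y_A,\qquad y_B=-\widehat\kappa_B.\tag{7}
$$
For three files, the last step is
$$\widehat\kappa_{123}=\mathrm{Proj}_{123}\big(y_1\otimes y_2\otimes y_3-\widehat\kappa_{12}\otimes y_3-\widehat\kappa_{13}\otimes y_2-\widehat\kappa_{23}\otimes y_1\big).$$
The subtracted terms remove the leading fluctuations of triples in which only two records belong together. Finally, $\widehat\theta$ minimises $\sum_B|\widehat\kappa_B-\kappa_B^\theta|_B^2$ over probability vectors $\theta$. No link is declared at any stage.

By Theorem 1(i), the set
$$
\{\psi(\theta):\ \theta\in\Theta,\ \|\theta-\widehat\theta\|\le C\}\tag{8}
$$
has coverage at least $1-\alpha$ for every $n$. It accounts jointly for sampling, ambiguous links and the unknown propensity score. One may replace $C$ by the $1-\alpha$ quantile of $\|\widehat\theta-\theta\|$ under each $\theta$. This preserves coverage and can only shrink the set. The quantile can be approximated by simulating individuals from the model, which avoids resampling records whose links are unknown.

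## 6 Guiding linkage decisions

**Step 1: Locate the causal variables.** Determine $B_0$, and list any other files whose linking variables could connect its members.

**Step 2: Compute effective sample sizes.** Use (2) or (4). Under Assumption 3, the Cauchy–Schwarz inequality gives $n_B\ge(\mathbb E\,\mathrm{TP})^2/\mathbb E|\mathcal S|$ for any rule that accepts a $B$-tuple on the basis of its own linking variables. It therefore suffices that the number of true tuples found, multiplied by the precision, be large. A large FDP alone is no reason to stop.

**Step 3: Choose the estimand.** If $n_*$ is large, the ATE is estimable. If it is small, inference needs more identifying information, a smaller model $\Theta$, or an estimand that depends on fewer files at a time. Large values of $n_B$ for all pairs of files are not sufficient.

**Step 4: Estimate from all tuples.** Apply (7) and report the range of the set (8).

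## 7 Conclusion and Discussion

The information in several unlinked files decomposes over subsets of files, and within each subset it is governed by partitions. This yields separate thresholds for linkage and for causal inference. Between them, a vanishing FDP is unattainable but the effect is estimable. Below the lower threshold, no linkage algorithm or statistical correction recovers the ATE uniformly over the model.

The results concern finitely valued causal variables and a Poisson population. The constants are not sharp, and we have not assessed the estimator numerically. The record laws $\mu_w$ are taken as known, which strengthens the impossibility results but restricts the estimator. Adaptation to unknown record laws remains open. So does a general formula for complete files without symmetry, which by Remark 1 must differ from (1).

## A Appendix: Proof of Theorems

**Objectives and tools.** We prove Theorem 1(i) in A.1, Theorem 1(ii) in A.2–A.4, and the remaining statements in A.5.

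The numbers $N_u$ of individuals with $R=u$ are independent Poisson variables with means $\lambda_u=\lambda_u^\theta$, where $\lambda^\delta_u=n\sum_w\delta_w\mu_w(u)$. Let $D_u\Phi$ be the change in a function $\Phi$ when one individual $u$ is added. We use three standard facts [Last and Penrose, 2017, Chapters 4, 12 and 18].

**(P1) Mecke formula.** For $g\ge0$, the expected sum of $g(u_1,\dots,u_b;N)$ over ordered $b$-tuples of distinct individuals is
$$\sum_{u_1,\dots,u_b}\lambda_{u_1}\cdots\lambda_{u_b}\,\mathbb E\,g(u_1,\dots,u_b;N+u_1+\dots+u_b).$$

**(P2) Wiener–Itô bound.** For a function $g(u_1,\dots,u_b)$, let $\mathcal I_b(g)=\sum_{J\subseteq\{1,\dots,b\}}(-1)^{b-|J|}g_J$. Here $g_J$ sums $g$ over distinct individuals in the arguments in $J$ and integrates the other arguments against $\lambda$. Then
$$\mathbb E\,\mathcal I_b(g)^2\le b!\sum_{u_1,\dots,u_b}\lambda_{u_1}\cdots\lambda_{u_b}\,g(u_1,\dots,u_b)^2.$$

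**(P3) Fock space bound.** For bounded $\Phi$,
$$\sum_{u_1,\dots,u_b}\lambda_{u_1}\cdots\lambda_{u_b}\,(\mathbb E\,D_{u_1}\cdots D_{u_b}\Phi)^2\le b!\,\mathbb E\,\Phi^2 .$$

For Theorem 1(ii), put $\delta=\theta'-\theta$ and $\theta_s=\theta+s\delta\in\Theta_\epsilon$ for $0\le s\le1$. Differentiating the Poisson probabilities gives
$$
\frac{d}{ds}\mathbb E_{\theta_s}\Phi=\sum_u\lambda_u^\delta\,\mathbb E_{\theta_s}D_u\Phi.\tag{9}
$$
It suffices to bound the absolute value of (9) by $C\|\delta\|$ for every function $\Phi$ of the files with values in $[0,1]$.

### A.1 The estimator is accurate in the information norm

Consider families $x=(x_B)_{B\subseteq F}$ of arrays, with the commutative and associative product $(x\star y)_B=\sum_{S\subseteq B}x_S\otimes y_{B\setminus S}$. If $x_\emptyset=0$, then $(\exp x)_\emptyset=1$ and
$$(\exp x)_B=\sum_{\Pi\vdash B}\bigotimes_{A\in\Pi}x_A .$$
Moreover $\exp(x+y)=\exp x\star\exp y$. Regard $\xi$ as a family supported on single files, and put $H=\exp(\xi-\kappa^\theta)$.

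**Lemma 1.** *For every nonempty $B$ and every array $g$,*
$$\mathbb E\Big(\sum_ag(a)H_B(a)\Big)^2\le C\sum_ag(a)^2\Lambda_B(a).$$

*Proof.* The array $(\exp\xi)_S$ counts all $S$-tuples. Classify them by which of their records belong to the same individual, and expand $H=\exp\xi\star\exp(-\kappa^\theta)$. This gives
$$\sum_ag(a)H_B(a)=\sum_{\Pi\vdash B}\mathcal I_{|\Pi|}(g^\Pi).$$
For $\Pi=\{A_1,\dots,A_b\}$, the function $g^\Pi(u_1,\dots,u_b)$ evaluates $g$ using the records of $u_j$ in the files $A_j$. It is zero if one of these records is absent. By (P2), the term indexed by $\Pi$ has second moment at most $r!\sum_ag(a)^2\prod_j\kappa^\theta_{A_j}(a_{A_j})$. Now use $\kappa^\theta\le\bar\kappa$ and sum over $\Pi$. ∎

For any partition $\Pi$ of $B$ we have $\Lambda_B\ge\bigotimes_{A\in\Pi}\Lambda_A$, since the right side keeps only the partitions that refine $\Pi$. Consequently,
$$
\Big|\bigotimes_{A\in\Pi}x_A\Big|_B\le\prod_{A\in\Pi}|x_A|_A.\tag{10}
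$$

The recursion of Section 5 says that $\mathrm{Proj}_B\{\exp(\xi-\widehat\kappa)\}_B=0$ for every nonempty $B$. Put $\Delta=\kappa^\theta-\widehat\kappa$, so that $\Delta_B\in\mathcal V_B$ and $\exp(\xi-\widehat\kappa)=H\star\exp\Delta$. Then
$$
-\Delta_B=\sum_{(S,\Pi)}\mathrm{Proj}_B\Big(H_S\otimes\bigotimes_{A\in\Pi}\Delta_A\Big).\tag{11}
$$
The sum runs over $S\subseteq B$ and $\Pi\vdash B\setminus S$, excluding $(\emptyset,\{B\})$. Every block $A$ in it is a proper subset of $B$.

Fix orthonormal bases of the spaces $\mathcal V_A$. Summing over basis vectors $v$ of $\mathcal V_B$ and $v_A$ of $\mathcal V_A$, define
$$U_{B,S,\Pi}^2=\sum_{v,(v_A)}\Big\langle v,\ H_S\otimes\bigotimes_{A\in\Pi}v_A\Big\rangle_B^2 .$$
By Cauchy–Schwarz, the corresponding term of (11) has norm at most $U_{B,S,\Pi}\prod_A|\Delta_A|_A$.

By (10), the functional $x\mapsto\langle v,x\otimes\bigotimes_Av_A\rangle_B$ has norm at most one with respect to $|\cdot|_S$. For nonempty $S$, it therefore equals $\sum_ag(a)x(a)$ for some $g$ with $\sum_ag(a)^2\Lambda_S(a)\le1$. There are at most $k^{r+1}$ choices of basis vectors, so Lemma 1 gives $\mathbb E\,U^2_{B,S,\Pi}\le C$. For $S=\emptyset$ this bound follows directly from (10).

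By Markov's inequality, all the variables $U_{B,S,\Pi}$ are at most $C$ with probability at least $1-\alpha$. On this event, induction on $|B|$ in (11) bounds every $|\Delta_B|_B$ by a constant. The definition of $\widehat\theta$ gives $\|\widehat\theta-\theta\|\le2(\sum_B|\Delta_B|_B^2)^{1/2}$. This proves Theorem 1(i). ∎

### A.2 Incomplete files contain no further information

Suppose Assumption 2 holds. Identify record values $a$ on a set of files with an individual who has these records and is absent elsewhere. Since $\Phi$ depends only on the files, adding an individual is the same as adding that individual's records one at a time. Thus $1+D_a=\prod_f(1+D_{a_f})$. Expanding this product in (9) gives
$$\frac{d}{ds}\mathbb E\,\Phi=\sum_B\sum_a\kappa_B^\delta(a)\,\phi_B(a),\qquad\phi_B(a)=\mathbb E\prod_{f\in B}D_{a_f}\Phi .$$
By Cauchy–Schwarz, it suffices to show for each partition $\{A_1,\dots,A_b\}$ of each $B$ that
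$$
\sum_a\phi_B(a)^2\prod_{j}\bar\kappa_{A_j}(a_{A_j})\le C.\tag{12}
$$

Inclusion–exclusion gives
$$\prod_{f\in A}D_{a_f}=\sum_{\emptyset\ne A'\subseteq A}(-1)^{|A|-|A'|}D_{a_{A'}} .$$
Hence $\phi_B(a)$ is a signed sum of at most $2^r$ terms $\mathbb E\,D_{u_1}\cdots D_{u_b}\Phi$, where $u_j=a_{A_j'}$ and $\emptyset\ne A_j'\subseteq A_j$.

Fix the sets $A'_j$, and sum over the coordinates of $a$ on which the term does not depend. Assumption 2 and $\theta_s\in\Theta_\epsilon$ give
$$\sum_{a_{A_j\setminus A_j'}}\bar\kappa_{A_j}(a_{A_j})\le\bar\kappa_{A_j'}(a_{A_j'})\le(\epsilon\eta)^{-1}\lambda^{\theta_s}_{u_j}.$$
By (P3), the weighted sum of squares of this term is at most $r!\,(\epsilon\eta)^{-r}$. This proves (12), and hence Theorem 1(ii) under Assumption 2. ∎

### A.3 Elimination does not resolve the links in complete symmetric files

Suppose Assumption 4 holds. Let $K_A$ be the number of possible values of $Z_A$. By symmetry, $Z_A$ is uniform, and each of its values has $K_F/K_A$ completions in $\mathcal Z$. Put
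$$M_B=\sum_{\Pi\vdash B}\prod_{A\in\Pi}\frac n{K_A},\qquad M_\emptyset=1,\qquad d_\Pi=\frac{K_F}{\prod_{A\in\Pi}K_A},\qquad L(n)=\sum_{\Pi\vdash F}d_\Pi\,n^{|\Pi|-1}.$$
Then $n_B=n^2/(K_BM_B)$ and $L(n)=n/n_F$.

List each file in an independent uniformly random order. Let $Q_t$ be the conditional probability that the tuple $t$ is true, given the linking variables of all the files.

**Lemma 2.** *The following hold for every $n>0$, with $C$ depending only on $r$.*

*(a) For every integer $G\ge1$, the expected number of true $F$-tuples with $Q_t\ge CG^{r-1}/L(n)$ is at most $2ne^{-G/8}$.*

*(b) For every nonempty $B$, $\ \mathbb E\sum_{B\text{-tuples }t}Q_t^2\le C\sum_{B'\supseteq B}n_{B'}$.*

*Proof.* An entropy bound shows that a true tuple is ambiguous with probability at least one half. Splitting the population then makes the failure probability exponentially small.

*Step 1: a formula for $Q_t$.* Let $\zeta$ be the counts of the linking variables in the files, with law $p_n$. Fix $z\in\mathcal Z$ and $\Pi\vdash F$. For each block $A\in\Pi$, independently draw an individual conditioned on $Z_A=z_A$ and keep that individual's records outside $A$. Let $\rho_\Pi$ be the law of the resulting counts. It does not depend on $n$.

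Count the tuples with value $z$ whose removal leaves the counts $\zeta$, and classify them by individuals. By (P1), those with partition $\Pi$ have expected number
$$(p_n*\rho_\Pi)(\zeta)\prod_{A\in\Pi}\frac n{K_A}.$$
The true tuples correspond to $\Pi=\{F\}$ and contribute $p_n(\zeta)\,n/K_F$. Records with equal values are exchangeable. Hence, when the counts are $\zeta+z$ and $p_n(\zeta)>0$, a tuple with value $z$ has $Q_t=1/O_n(\zeta)$, where
$$
O_n(\zeta)=\sum_{\Pi\vdash F}d_\Pi\,n^{|\Pi|-1}\,\frac{(p_n*\rho_\Pi)(\zeta)}{p_n(\zeta)}.\tag{13}
$$

Write $O_n$ for this variable under $\zeta\sim p_n$. By symmetry, its law does not depend on $z$. From (13) and (P1) we obtain, for every $g\ge0$,
$$
\mathbb E\,O_n\le L(n),\qquad\mathbb E\sum_{\text{true }F\text{-tuples }t}g(Q_t)=n\,\mathbb E\,g(1/O_n).\tag{14}
$$

*Step 2: an entropy bound.* We adapt the mutual information converse for two files [Shirani et al., 2019]. Condition on the population size being $j$, and let $\mathcal M$ be the set of true $F$-tuples.

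Fix a partition $\Pi$ with $b$ blocks. Given its restrictions to the blocks, $\mathcal M$ is uniform over $(j!)^{b-1}$ possibilities. Its conditional mutual information with the linking variables is at most the Kullback–Leibler divergence from the law with independent blocks, which equals $j\log(1/d_\Pi)$. Since conditioning reduces entropy, the entropy of $\mathcal M$ given the linking variables is at least $(b-1)\log j!+j\log d_\Pi$.

By subadditivity over the records of file 1, this entropy is at most $\mathbb E\sum_{t\in\mathcal M}\log(1/Q_t)$. Now average over $j$, using $\log j!\ge j\log j-j$, Jensen's inequality and (14). We get
$$\mathbb E\log O_n\ge\log(d_\Pi n^{b-1})-(b-1).$$

Choose the partition giving the largest term of $L(n)$. Then $V=\log(O_n/L(n))$ satisfies $\mathbb EV\ge-C$. Also $\mathbb EV_+\le\mathbb Ee^V\le1$, so $\mathbb EV_-\le C+1$. By Markov's inequality, there is $c_0>0$ depending only on $r$ such that
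$$
\mathbb P\big(O_n\ge c_0L(n)\big)\ge\tfrac12\qquad\text{for every }n>0.\tag{15}
$$

*Step 3: splitting the population.* Write $\zeta=\zeta^1+\dots+\zeta^G$, with independent terms of law $p_m$, where $m=n/G$. Since $p_n=p_m*p_{n-m}$,
$$\mathbb E\Big[\frac{(p_m*\rho_\Pi)(\zeta^i)}{p_m(\zeta^i)}\ \Big|\ \zeta\Big]\le\frac{(p_n*\rho_\Pi)(\zeta)}{p_n(\zeta)} .$$
Let $\bar O=G^{-1}\sum_iO_m(\zeta^i)$. As $m\le n$, formula (13) gives $O_n\ge\mathbb E[\bar O\mid\zeta]$.

Set $x_0=c_0L(m)/8$ and $\varphi(x)=(2-x/x_0)_+$. This function is convex and nonincreasing, so
$$\mathbb P(O_n\le x_0)\le\mathbb E\,\varphi(O_n)\le\mathbb E\,\varphi(\bar O)\le2\,\mathbb P(\bar O<2x_0).$$
The last event requires that fewer than $G/4$ of the independent events $\{O_m(\zeta^i)\ge c_0L(m)\}$ occur. By (15) and Hoeffding's inequality, it has probability at most $e^{-G/8}$.

Since $L(m)\ge L(n)/G^{r-1}$, part (a) follows from (14). Summing the tail bound over $G$ also gives
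$$
\mathbb E\,O_n^{-2}\le C/L(n)^2.\tag{16}
$$

*Step 4: subsets of files.* Call an $F$-tuple a *candidate* if its linking variables lie in $\mathcal Z$. For a $B$-tuple $t'$, let $J(t')$ count the candidates extending it. Then $Q_{t'}$ is the sum of $Q_t$ over these candidates. By Cauchy–Schwarz and (P1),
$$\mathbb E\sum_{t'}Q_{t'}^2\le\mathbb E\sum_tQ_t^2J(t_B)=\mathbb E\sum_{t\text{ true}}Q_tJ(t_B)=n\,\mathbb E[J^*/O_n].$$
Here $J^*$ counts the candidates through the $B$-records of one individual added to the population.

Put $\Gamma=\sum_{B'\supseteq B}(K_F/K_{B'})M_{F\setminus B'}$. Suppose at most $r$ fixed individuals, including this one, are added. We claim that the expected number of such candidates is at most $r^r\Gamma$. Choose the set $B'\supseteq B$ of files in which fixed individuals are used, and choose those individuals in at most $r^r$ ways. Their values have at most $K_F/K_{B'}$ completions. Each completion is realised by $M_{F\setminus B'}$ tuples of other individuals in expectation, which proves the claim.

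To bound $\mathbb E(J^*)^2$, apply (P1) to the first of the two candidates. Its individuals become fixed, so the claim applies to the second candidate. Hence $\mathbb E(J^*)^2\le r^r\Gamma\,\mathbb EJ^*\le(r^r\Gamma)^2$.

With (16), this gives $\mathbb E\sum_{t'}Q_{t'}^2\le Cn_F\Gamma$. Finally, $M_F\ge M_{B'}M_{F\setminus B'}$, so
$$n_F\,\frac{K_F}{K_{B'}}M_{F\setminus B'}=\frac{n^2M_{F\setminus B'}}{K_{B'}M_F}\le n_{B'}.$$
This proves (b). ∎

### A.4 Complete symmetric files contain no further information

Under Assumption 4, split the population at $\theta_s$ into two independent Poisson populations. The first, called *neutral*, has mean $n\epsilon$ for each profile. The second has mean $n(\theta_{s,w}-\epsilon)$ for profile $w$.

Put $g(w)=\delta_w/\epsilon$ and $S=\sum_{i\text{ neutral}}g(W_i)$. Since $\sum_w\delta_w=0$, formula (P1) shows that (9) equals $\mathbb E[\Phi S]$. The function $\Phi$ depends only on the neutral files and on the independent second population. Therefore
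$$|\mathbb E[\Phi S]|^2\le\mathbb E\big[\mathbb E(S\mid\text{neutral files})^2\big].$$

Under the uniform law on $\mathcal W$, take the Hoeffding decomposition $g=\sum_{B\ne\emptyset}g_B(w_B)$. Each $g_B$ has mean zero in each of its arguments, and $\mathbb Eg_B^2\le\epsilon^{-2}|\delta_B|^2$.

In the neutral files, the causal variables of different records are mutually independent. They are also independent of the linking variables and of the true links. Thus
$$\mathbb E(S\mid\text{neutral files})=\sum_B\ \sum_{B\text{-tuples }t}Q_t\,g_B(w_t),$$
where $w_t$ denotes the causal variables in $t$ and $Q_t$ refers to the neutral population.

Given the linking variables, these terms are orthogonal, because two distinct tuples differ in at least one record. The neutral population has mean size $\epsilon kn$, and replacing $n$ by $\epsilon kn$ changes each $n_B$ by at most a constant factor. Lemma 2(b) therefore gives
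$$|\mathbb E[\Phi S]|^2\le C\sum_B|\delta_B|^2\sum_{B'\supseteq B}n_{B'}\le C\sum_{B'}n_{B'}|\delta_{B'}|^2\le C\|\delta\|^2.$$
We used $|\delta_B|^2\le k|\delta_{B'}|^2$ and then (3). This completes the proof of Theorem 1(ii). ∎

### A.5 The thresholds follow from the information norm

**Proof of Theorem 1(iii).** The set (8) has diameter at most $\omega(2C)$. The midpoint of its range gives the upper bound.

For the lower bound, choose $c$ so that $\|\theta-\theta'\|\le c$ implies $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})<1-2\alpha$. Any honest interval then contains both $\psi(\theta)$ and $\psi(\theta')$ with positive probability.

If $\Theta$ is convex, subdividing segments gives $\omega(js)\le j\,\omega(s)$ for integers $j\ge1$. This proves the last assertion. ∎

**A perturbation invisible in smaller tables.** For each component $X_j$, let $\chi_j$ equal $1$ at its first value, $-1$ at its second value and $0$ elsewhere. Put
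$$\chi(\boldsymbol x)=\prod_j\chi_j(x_j),\qquad\delta^*(\boldsymbol x,t,y)=\chi(\boldsymbol x)(2t-1)(2y-1).$$
Summing $\delta^*$ over any one variable gives zero. Hence $\delta_B^*=0$ unless $B\supseteq B_0$, and (3) gives $\|\delta^*\|^2\asymp n_*$.

Let $\boldsymbol x_0$ be the vector of first values. Define $\theta^p$ by taking $\boldsymbol X$ uniform, $\pi(\boldsymbol x_0)=p$, $\pi=1/2$ elsewhere, and $Y$ an independent fair coin. Adding $s\delta^*$ leaves the law of $(\boldsymbol X,T)$ unchanged. Direct substitution gives
$$
\tau_h(\theta^p+s\delta^*)=\frac{s}{\mathbb E\,h(\pi(\boldsymbol X))}\sum_{\boldsymbol x}\frac{\chi(\boldsymbol x)\,h(\pi(\boldsymbol x))}{\pi(\boldsymbol x)(1-\pi(\boldsymbol x))}
=\frac{s}{\mathbb E\,h(\pi(\boldsymbol X))}\Big\{\frac{h(p)}{p(1-p)}-4h(\tfrac12)\Big\}.\tag{17}
$$

**Proof of Theorem 2.** The ATE is Lipschitz on $\Theta_\epsilon$, and (3) gives $\|\delta\|^2\ge c\,n_*|\delta|^2$. Theorem 1 then gives the upper bound.

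For the lower bound, take $h=1$ and $p=1/4$. Every entry of $\theta^p$ is at least $1/(2k)$, so $\theta^p+s\delta^*\in\Theta_\epsilon$ for $|s|\le1/(4k)$. By (17), its ATE is $4s/3$. Apply Theorem 1(iii) with $s=c\min(1,n_*^{-1/2})$. ∎

**Proof of Theorem 3.** Complete error-free files satisfy Assumption 4, since the values of each key can be permuted. Files with errors are obtained from them by a random transformation that does not depend on $\theta$. The lower bound of Theorem 2 therefore persists.

For the upper bound, let $K_A$ refer to the error-free keys. With errors, we have $\kappa_A^\delta(z,w_A)=m_A(z\mid w_A)\,\delta_A(w_A)$, where $m_A(z\mid w_A)=n\,\mathbb P(Z_A=z\mid W_A=w_A)$. Whenever the keys in $z$ agree across the files of $A$,
$$\eta^r\,n/K_A\le m_A(z\mid w_A)\le n/K_A .$$
The left inequality counts intact records. The right one holds because, given the error pattern, each key involves at least one independent uniform draw. Keeping only agreeing values in (1) gives $\|\delta\|^2\ge c\sum_Bn_B|\delta_B|^2$, with $n_B$ as in (4). Theorem 1(i) then gives the rate. Condition (5) is equivalent to $n_*\to\infty$, since the sum in (4) has a bounded number of terms.

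For part (ii), we have $\mathbb E\,\mathrm{TP}=\mathbb E\sum_{t\in\mathcal S}Q_t$. Cauchy–Schwarz and Lemma 2(b) give the inequality. Exact agreement has $\mathbb E\,\mathrm{TP}=n$ and $\mathbb E|\mathcal S|=K_FM_F=n^2/n_F$.

Finally, splitting the tuples according to whether $Q_t\le n^{-\gamma/2}$ gives
$$\mathbb E\frac{\mathrm{TP}}{\max(1,|\mathcal S|)}\le n^{-\gamma/2}+\mathbb E\,\#\{t\text{ true}:Q_t>n^{-\gamma/2}\}.$$
Since $L(n)\ge n^\gamma$, Lemma 2(a) applies with $G$ of order $n^{\gamma/(2r-2)}$. The last term therefore tends to zero. ∎

**Proof of Theorem 4.** Fix $s>0$. By (3), any pair whose tables agree whenever $n_B\to\infty$ has distance tending to zero. Conversely, every limit point of pairs at distance at most $s$ has this property. By compactness and continuity, $\omega(s)$ converges to the supremum in (i). Theorem 1(iii) then gives (i).

For (ii), we must determine when $\tau_h$ is a function of the three two-way tables. If $h(p)=p(1-p)$, the usual residual identity [Robinson, 1988] gives
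$$\tau_h=\frac{\mathbb E[TY]-\mathbb E[\pi(\boldsymbol X)Y]}{\mathbb E[\pi(\boldsymbol X)(1-\pi(\boldsymbol X))]},$$
which is such a function. Conversely, $\theta^p$ and $\theta^p+s\delta^*$ have the same two-way tables, and both lie in $\Theta_\epsilon$ when $\epsilon$ and $s$ are small. By (17), estimability forces $h(p)=4h(1/2)\,p(1-p)$ for every $p\in(0,1)$. ∎

For the example in Section 4.3, take one binary confounder, $p=1/10$ and $s=\pm1/50$. Every cell probability is at least $1/200$, and (17) gives $\tau=\pm32/225\approx\pm0.14$.
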